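# Global convergence of the primal-dual active set algorithm for bilateral control constraints: an a priori parameter range and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual active set algorithm without step-size control is studied for linear-quadratic control problems with two-sided bounds. Let $\alpha$ be the control cost, $C$ the norm of the control-to-state operator, and $\sigma$ the parameter in the active set prediction. We prove strong, R-linear convergence from every starting point if $2\sigma>\alpha+C^2$ and either $C^2<(2+2\sqrt2)\alpha$, or $C^2<\frac{5+3\sqrt5}{2}\alpha\approx5.85\alpha$ and $\sigma<\frac{9+3\sqrt5}{4}\alpha$. No assumption on the iterates is made. Under the corresponding spectral conditions, the discrete algorithm stops after $O(l)$ iterations, where $l$ is the number of control variables. If $2\sigma<\alpha+C^2$, the algorithm cycles for suitable data and initial values, so the threshold $C^2=2\sigma-\alpha$ is exact for $\sigma\le\frac{7+3\sqrt5}{4}\alpha$. If $C^2>7\alpha$, then for every $\sigma$ it cycles on some problem with six control variables.

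## 1. Introduction

We consider the boundary control problem

$$
\begin{aligned}
&\text{minimize}&&\frac12\int_\Omega (y-z_d)^2\,dx+\frac\alpha2\int_{\Gamma_1}(u-u_d)^2\,ds\\
&\text{subject to}&&-\Delta y+cy=g\ \text{in }\Omega,\quad \frac{\partial y}{\partial n}=u\ \text{on }\Gamma_1,\quad y=0\ \text{on }\Gamma_2,\\
&&&a\le u\le b\ \text{a.e. on }\Gamma_1 .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded smooth domain whose boundary is split into parts $\Gamma_1,\Gamma_2$ of positive measure, with $\Gamma_2$ closed. The data satisfy $\alpha>0$, $0\le c\in L^\infty(\Omega)$, $z_d,g\in L^2(\Omega)$ and $u_d,a,b\in L^2(\Gamma_1)$, with $a<b$ a.e. Let $S:L^2(\Gamma_1)\to L^2(\Omega)$ be the solution operator of the state equation with $g=0$, and put $C=\|S\|$.

Hintermüller [5] extended the primal-dual active set strategy of Bergounioux, Ito and Kunisch [3] to (1.1). His algorithm predicts the active sets from $u+\lambda/\sigma$, where $\lambda$ is the multiplier of the bounds and $\sigma>0$ is a parameter. The analysis in [5, Theorems 4.5 and 4.9] uses an augmented Lagrangian merit function and needs two conditions. The first forces $C^2<\alpha/2$ and $\sigma>\alpha$. The second must hold along the whole iteration, and it limits how far a control released from one bound may overshoot the other. Under these conditions and $\operatorname{ess\,inf}(b-a)>0$, the controls converge weakly.

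The method is a semismooth Newton method [6], which explains its fast local convergence. Further global results in function space are due to Kunisch and Rösch [11] and to Ito and Kunisch [9]. They also require $\alpha$ to be large relative to $C^2$. For $\sigma=\alpha$, Hinze and Vierling [7, Lemma 3.10] give the explicit condition $C^2<\frac34\alpha$. With a line search, convergence holds for every $\alpha>0$; see Wachsmuth [15].

For one-sided bounds in finite dimensions, sufficient conditions were given by Kunisch and Rendl [10]. Hungerländer [8, §5.5] discusses why their proof does not extend to two bounds. The norm conditions in [1, Theorem 4] and [13, Proposition 5.1] also apply to the one-sided case. After rescaling, they correspond to Hessians of condition number below 3 and 4, respectively. Without some restriction the method can cycle [2, 4].

We leave the algorithm of [5] unchanged and prove that it converges strongly and R-linearly, from every starting point, whenever

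$$2\sigma>\alpha+C^2\tag{1.2}$$

and one of the following conditions holds:

$$C^2<(2+2\sqrt2)\,\alpha\approx4.83\,\alpha,\tag{1.3a}$$

$$C^2<\tfrac{5+3\sqrt5}{2}\,\alpha\approx5.85\,\alpha\quad\text{and}\quad\sigma<\tfrac{9+3\sqrt5}{4}\,\alpha\approx3.93\,\alpha.\tag{1.3b}$$

These conditions can be checked before the iteration starts, and they include all parameters admitted in [5, Theorem 4.9]. With $\sigma=\alpha+C^2/2$, the admissible range of $C^2/\alpha$ is more than eleven times that of [5] and more than seven times that of [7]. It corresponds to Hessians of condition number below $\frac{7+3\sqrt5}{2}\approx6.85$. Under the analogous conditions for the discrete problem, we bound the number of iterations linearly in the dimension.

Two examples limit any further improvement. For every state equation of the form above, the reverse strict inequality in (1.2) allows a cycle. For $C^2>7\alpha$, no value of $\sigma$ gives convergence on all discrete problems. We do not determine the optimal constant between $5.85$ and $7$.

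Instead of requiring descent in each step, the proof follows the history of a single point of $\Gamma_1$ and sums a quadratic form along it. The general idea comes from the stability theory of feedback systems: storage functions [16], Zames–Falb multipliers [17], and their use for optimization algorithms [12]. Our contribution consists of the inequalities for the bilateral switching rule.

Section 2 reduces the problem, and §3 recalls the algorithm. The convergence theorem is proved in §4 and the iteration bound in §5. The cycles are constructed in §6, and §7 lists what remains open.

## 2. Preliminaries

Let $y_g$ be the state belonging to $u=0$. After elimination of the state, (1.1) becomes

$$\text{minimize }\ \tfrac12(Hu,u)-(f,u)\quad\text{subject to }\ a\le u\le b,\tag{2.1}$$

where $H=\alpha\,\mathrm{id}+S^*S$ and $f=\alpha u_d+S^*(z_d-y_g)$.

To cover discretizations as well, we study (2.1) in $L^2(X)$ for a $\sigma$-finite measure space $X$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We assume that $f,a,b\in L^2(X)$, that $a<b$ a.e., and that $H$ is self-adjoint with

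$$m\|v\|^2\le(Hv,v)\le L\|v\|^2\quad\text{for all }v\in L^2(X),\qquad 0<m\le L.\tag{2.2}$$

For (1.1) we take $X=\Gamma_1$, $m=\alpha$ and $L=\alpha+C^2$.

We write $v_+=\max\{v,0\}$ and denote by $\pi$ the pointwise projection onto $[a,b]$. Both $\pi$ and $\mathrm{id}-\pi$ are pointwise nonexpansive. The unique solution $u^*$ of (2.1) and its multiplier $\lambda^*$ are characterized by

$$Hu^*+\lambda^*=f,\qquad u^*=\pi(u^*+\lambda^*/\mu).\tag{2.3}$$

If the second equation holds for one $\mu>0$, it holds for all $\mu>0$; compare [5, §2].

## 3. The algorithm

In the notation of (2.1), the method of [5] reads as follows.

**Algorithm AS.** Choose $\sigma>0$ and $u^0,\lambda^0\in L^2(X)$. For $n=1,2,\dots$:

1. Set $\mathcal A_a^n=\{u^{n-1}+\lambda^{n-1}/\sigma<a\}$, $\mathcal A_b^n=\{u^{n-1}+\lambda^{n-1}/\sigma>b\}$ and $\mathcal I^n=X\setminus(\mathcal A_a^n\cup\mathcal A_b^n)$.
2. If $n\ge2$ and these sets agree with those of level $n-1$, stop.
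3. Solve $Hu^n+\lambda^n=f$ with $u^n=a$ on $\mathcal A_a^n$, $u^n=b$ on $\mathcal A_b^n$ and $\lambda^n=0$ on $\mathcal I^n$.

Step 3 is uniquely solvable by (2.2). If the algorithm stops, the last iterate satisfies (2.3) with $\mu=\sigma$, and further steps would reproduce it. We may therefore regard the sequence as infinite.

For $n\ge1$ put $e^n=u^n-u^*$, and define the *defect* of the $n$th partition by

$$d^n=|a-u^*|\ \text{ on }\mathcal A_a^n,\qquad d^n=|b-u^*|\ \text{ on }\mathcal A_b^n,\qquad d^n=|\lambda^*|/\sigma\ \text{ on }\mathcal I^n.$$

**Lemma 3.1.** *Let $2\sigma\ge L$ and $\kappa=(\sigma+L)/m$. For all $n\ge1$,*

$$\|e^n\|\le\kappa\|d^n\|,\qquad\|d^n\|^2\le5\|e^n\|^2,\qquad\|d^{n+1}\|\le\|e^n\|.$$

*In particular, $\|e^{n+1}\|\le\kappa\|e^n\|$ and $\|e^n\|\le\kappa(\|b-a\|+\|\lambda^*\|/\sigma)$.*

*Proof.* We have $He^n=\lambda^*-\lambda^n$. Hence $|He^n|=\sigma d^n$ on $\mathcal I^n$, while $|e^n|=d^n$ elsewhere. This gives the second inequality. It also gives $m\|e^n\|^2\le(He^n,e^n)\le(\sigma+L)\|d^n\|\|e^n\|$, which is the first.

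Let $v^n=u^n+\lambda^n/\sigma$ and $v^*=u^*+\lambda^*/\sigma$. On $\mathcal I^{n+1}$ we have $d^{n+1}=|(\mathrm{id}-\pi)(v^n)-(\mathrm{id}-\pi)(v^*)|$, and elsewhere $d^{n+1}=|\pi(v^n)-\pi(v^*)|$. Thus $d^{n+1}\le|v^n-v^*|=|(\mathrm{id}-H/\sigma)e^n|$. Since $\|\mathrm{id}-H/\sigma\|\le1$, the third inequality follows. □

## 4. Convergence analysis

We introduce a parameter $\mu>0$, which is used only in the analysis, and set

$$z^n=u^n+\lambda^n/\mu,\qquad z^*=u^*+\lambda^*/\mu,\qquad\zeta^n=z^n-z^*.$$

Then

$$\zeta^n=Ee^n\quad(n\ge1),\qquad E=\mathrm{id}-H/\mu.\tag{4.1}$$

This bounds $\zeta^n$ in terms of $e^n$. The switching rule will provide bounds in the opposite direction after summation over $n$.

In Lemmas 4.1–4.4 we fix a point of $X$ outside a null set. We write $u_n,z_n,e_n,\zeta_n$ for the values there, and we treat $a,b,u^*,z^*$ as numbers. Note that $u^*=\pi(z^*)$. Put

$$w=b-a,\qquad\omega=\sigma/\mu,\qquad s=u^*-z^*.$$

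We call an index $n\ge1$ *$a$-active*, *$b$-active* or *inactive* according to the set that contains the point. In these cases $u_n$ equals $a$, $b$ or $z_n$, respectively. Step 1 of the algorithm takes the following form.

| index $n$ | $n+1$ is $a$-active iff | $n+1$ is $b$-active iff |
|---|---|---|
| inactive | $z_n<a$ | $z_n>b$ |
| $a$-active | $z_n<a$ | $z_n>a+\omega w$ |
| $b$-active | $z_n<b-\omega w$ | $z_n>b$ |

These rules are invariant under translation, scaling and reflection of the real line. By reflection we may assume $s\ge0$. If $s>0$, then $u^*=a$.

We begin with large values of $\sigma$.

**Lemma 4.1.** *If $\omega\ge1$, then $\sum_{n=k+2}^Ne_n^2\le2\sum_{n=k}^N\zeta_n^2$ for all $k\ge1$ and $N\ge k+2$.*

*Proof.* Since $\omega\ge1$, we have $z_{n-1}<a$ whenever $n\ge 2$ is $a$-active, and $z_{n-1}>b$ whenever it is $b$-active. If $s=0$, then $e_n=\zeta_n$ for inactive $n$ and $|e_n|\le|\zeta_{n-1}|$ for active $n$. The claim follows.

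Let $s>0$, and translate so that $a=u^*=0$. Then $e_n=u_n$ and $\zeta_n=z_n+s$. We distribute each $e_n^2$ among the indices $n-2$, $n-1$ and $n$.

* If $n$ is $a$-active, then $e_n=0$.
* If $n$ is $b$-active, then $0<e_n<z_{n-1}$. We charge $z_{n-1}^2$ to $n-1$.
* If $n$ is inactive and $z_n\ge0$, we charge $z_n^2$ to $n$.
* If $n$ is inactive and $z_n<0$, we use $e_n^2\le2\zeta_n^2+2s^2$. We charge $2\zeta_n^2$ to $n$. We charge $2s^2$ to $n-2$ if $n-1$ is $b$-active, and to $n-1$ otherwise.

An index $j$ that receives $2s^2$ has $z_j\ge0$. It receives this amount at most once, because $j+1$ cannot be both inactive and $b$-active. Hence an index with $z_j\ge0$ receives at most $2z_j^2+2s^2\le2\zeta_j^2$. An index with $z_j<0$ receives at most $2\zeta_j^2$. □

For the next three lemmas we assume

$$\frac{1+t}{2}\le\omega\le1,\qquad t:=\frac{\sqrt5}{3}.\tag{4.2}$$

For two real sequences $\zeta,e$ define

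$$q_n(\zeta,e)=81\zeta_n^2-54\zeta_n\zeta_{n-1}-45e_n^2+30e_ne_{n-1}+5(\zeta_{n-1}e_n-\zeta_ne_{n-1}).$$

The last term will vanish upon integration, since $E$ is self-adjoint. Our aim is to show that $\sum q_n(\zeta,e)$ is nonnegative up to terms at the two ends of the sum.

We split the errors as $\zeta_n=P_n+Q_n$ and $e_n=V_n+W_n$, where

$$P_n=\pi(z_n)-u^*,\qquad Q_n=\nu_n+s,\qquad\nu_n=z_n-\pi(z_n),$$

$$V_n=\pi(u_n)-u^*,\qquad W_n=u_n-\pi(u_n).$$

Then $|P_n|,|Q_n|\le|\zeta_n|$ and $|V_n|,|W_n|\le|e_n|$. We also put

$$\ell_n=49P_n-25V_n.$$

Since $\omega\le1$, the table shows:

$$\nu_n\ne0\ \Longrightarrow\ n+1\text{ is active and }V_{n+1}=P_n.\tag{4.3}$$

Consequently,

$$W_n\ne0\ \Longrightarrow\ n\text{ is inactive},\quad\nu_n=W_n,\quad V_n=V_{n+1}=P_n,\quad\nu_{n-1}=W_{n-1}=W_{n+1}=0,\tag{4.4}$$

where the statements about $n-1$ require $n\ge2$. Below, $K_0$ denotes a sufficiently large absolute constant.

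The first estimate concerns the parts $P$ and $V$.

**Lemma 4.2.** *Assume (4.2). There are numbers $\Psi_n$ with $|\Psi_n|\le K_0(P_n^2+V_n^2)$ such that, for $n\ge2$,*

$$q_n(P,V)+\Psi_{n-1}-\Psi_n\ge\begin{cases}\frac1{44}(\ell_{n-1}-22P_n)^2&\text{if }n\text{ is inactive},\\[2pt]0&\text{otherwise.}\end{cases}$$

*Proof.* We normalize to $a=-1$, $b=1$, and write $\xi=u^*$ and $r_n=\pi(z_n)$. Thus $P_n=r_n-\xi$ and $|r_n|,|\xi|\le1$. Let

$$F(r,\xi)=81r^2-5r+55-\xi(76r+40)+33\xi^2,$$

and define

$$\Psi_n=\begin{cases}25P_n^2&\text{if }n\text{ is inactive, or }n\text{ and }n+1\text{ are active at the same bound},\\ \ell_n^2/44&\text{if }n\text{ is active and }n+1\text{ is inactive},\\ F(r_n,\xi)&\text{if }n\text{ is }a\text{-active and }n+1\text{ is }b\text{-active},\\ F(-r_n,-\xi)&\text{if }n\text{ is }b\text{-active and }n+1\text{ is }a\text{-active}.\end{cases}$$

By (4.2), $r_n\ge t>20/27$ in the third case and $r_n\le-t$ in the fourth. In both cases $|P_n-V_n|\ge1$ and $F$ is bounded. This gives the bound on $|\Psi_n|$.

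The definition is symmetric under reflection, and the sign of $s$ plays no role here. It therefore suffices to treat three cases.

(i) *$n$ is inactive.* Then $V_n=P_n$, and so

$$q_n(P,V)-\Psi_n=11P_n^2-P_n\ell_{n-1}.$$

Moreover, $\Psi_{n-1}\ge\ell_{n-1}^2/44$. This holds by definition if $n-1$ is active, and otherwise it follows from $\ell_{n-1}=24P_{n-1}$. Adding the two relations proves the claim.

(ii) *$n$ is $a$-active and $n-1$ is not $b$-active.* Put $A=1+\xi$. Then $P_{n-1}=V_{n-1}=V_n=-A$ and $\Psi_{n-1}=25A^2$. Hence

$$G:=q_n(P,V)+\Psi_{n-1}=81P_n^2+59AP_n+15A^2.$$

* If $n+1$ is $a$-active, then $P_n=-A$ and $G=37A^2\ge\Psi_n$.
* If $n+1$ is inactive, then $\ell_n=49P_n+25A$ and
$$44(G-\Psi_n)=1163P_n^2+146AP_n+35A^2\ge0.$$
* If $n+1$ is $b$-active, then
$$G-\Psi_n=(64-27\xi)r_n-40+11\xi+4\xi^2\ge7-9\xi+4\xi^2>0,$$
where we used $r_n\ge20/27$.

(iii) *$n-1$ is $a$-active and $n$ is $b$-active.* Write $r=r_n$ and $r'=r_{n-1}\ge t$. Inserting $V_{n-1}=-1-\xi$ and $V_n=1-\xi$ gives

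$$q_n(P,V)=81r^2-54rr'+5(r+r')-75+\xi(80-103r+49r')+12\xi^2.$$

Therefore

$$\Theta:=q_n(P,V)+\Psi_{n-1}=81r^2+81r'^2-54rr'+5r-20+\xi(40-103r-27r')+45\xi^2.$$

Suppose first that $n+1$ is $a$-active. Then $r\le-t$, and hence $|r|r'\ge t(t+|r+r'|)$. Since $135t^2=75$,

$$\Theta-\Psi_n=81r'^2+54|r|r'-75-27\xi(r+r')+12\xi^2\ge(54t-27)|r+r'|\ge0.$$

For the other two possibilities, note that $\partial\Theta/\partial r'=162r'-54r-27\xi>0$ for $r'\ge20/27$. Replacing $r'$ by $20/27$ and rounding the constant term down, we get

$$\Theta\ge\Theta_0:=81r^2-35r+24+\xi(20-103r)+45\xi^2.$$

If $n+1$ is $b$-active, then $r=1$ and $\Theta_0-\Psi_n=45-33\xi+20\xi^2>0$. If $n+1$ is inactive, then $\ell_n=49r-25-24\xi$ and

$$44(\Theta_0-\Psi_n)=1404\xi^2-2180\xi r+1163r^2-320\xi+910r+431.$$

As a quadratic form in $(\xi,r,1)$, this has leading principal minors $1404$, $444752$ and $29956212$. It is therefore positive. □

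The second estimate concerns the parts $Q$ and $W$.

**Lemma 4.3.** *Assume (4.2) and $s\ge0$. There are numbers $\Phi_n$ with $0\le\Phi_n\le K_0(Q_n^2+W_n^2)$ such that, for $n\ge2$,*

$$q_n(Q,W)+\Phi_{n-1}-\Phi_n\ge R_n:=\begin{cases}11W_n^2&\text{if }W_n\ge0,\\ 11(|W_n|-2s)_+^2&\text{if }W_n<0.\end{cases}$$

*Proof.* For real $v$ let $\bar v=\min\{v_+,s\}$ and $\psi(v)=11v^2+59\bar v^2$. If $W_n=0$, put $\Phi_n=\psi(Q_n)$. If $W_n\ne0$, put

$$\Phi_n=\sup_{v\in\mathbb R}\{h_nv-81v^2+\psi(v)\},\qquad h_n=54Q_n+5W_n=54s+59W_n.$$

We have $\psi(v)\le70v^2$ and $\psi(v)\le11v^2+59s^2$, and $\psi(v)=11v^2$ for $v\le0$. For $W_n\neq0$ it follows that

$$0\le\Phi_n\le\frac{h_n^2}{44},\qquad\Phi_n\le\frac{h_n^2}{280}+59s^2,\qquad\Phi_n\le\frac{h_n^2}{280}\ \text{ if }h_n\le0.\tag{4.5}$$

In particular, the stated bound on $\Phi_n$ holds. By (4.4), there are three cases.

(i) *$W_{n-1}=W_n=0$.* With $v=Q_n$ and $y=Q_{n-1}$, the left-hand side of the asserted inequality is

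$$70v^2-54vy+11y^2+59(\bar y^2-\bar v^2).$$

If $\bar y\ge\bar v$, this is nonnegative because $70\cdot11>27^2$. Otherwise $\bar y=y_+$ and $v\ge\bar v>0$. The expression is then at least $11v^2-54vy_++70y_+^2\ge0$.

(ii) *$W_{n-1}\ne0$ and $W_n=0$.* Then $q_n(Q,W)=81Q_n^2-h_{n-1}Q_n$. The claim follows from the definition of $\Phi_{n-1}$.

(iii) *$W:=W_n\ne0$.* By (4.4), $W_{n-1}=0$, $Q_{n-1}=s$ and $Q_n=s+W$. Hence

$$G:=q_n(Q,W)+\Phi_{n-1}=97s^2+113sW+36W^2,$$

and

$$280G-h_n^2=24244s^2+25268sW+6599W^2.$$

If $W>0$, the second bound in (4.5) gives $G-\Phi_n\ge11W^2$, because $24244>280\cdot59$ and $6599>280\cdot11$.

If $W<0$ and $h_n\le0$, the third bound gives

$$280\bigl(G-\Phi_n-11(W+2s)^2\bigr)\ge11924s^2+12948sW+3519W^2\ge0,$$

because $6474^2=41912676<41960556=11924\cdot3519$.

If $W<0$ and $h_n>0$, then $-\frac{54}{59}s<W<0$ and $R_n=0$. The function $G-h_n^2/44$ is concave in $W$. It exceeds $30s^2$ at $W=0$ and $23s^2$ at $W=-\frac{54}{59}s$. The first bound in (4.5) now gives $G-\Phi_n\ge0$. □

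It remains to estimate the mixed terms. They contain the overshoots from one bound past the other, which were restricted by assumption in [5].

**Lemma 4.4.** *Assume (4.2). There is an absolute constant $K_1$ such that, for all $k\ge1$ and $N\ge k+2$,*

$$\sum_{n=k+2}^Nq_n(\zeta,e)\ge-K_1\sum_{j\in\mathcal B}(e_j^2+\zeta_j^2),\qquad\mathcal B=\{k,k+1,k+2,N-1,N,N+1\}.$$

*Proof.* Assume $s\ge0$. We call a quantity an *end term* if its modulus is at most an absolute constant times $\sum_{j\in\mathcal B}(e_j^2+\zeta_j^2)$.

Expand $q_n(P+Q,V+W)$, and shift the summation index in the mixed products that contain $Q_{n-1}$ or $W_{n-1}$. Up to end terms, $\sum q_n(\zeta,e)$ equals $\sum[q_n(P,V)+q_n(Q,W)+Y_n]$, where

$$Y_n=Q_nB_n+W_n\bigl[-90V_n+30V_{n+1}+30V_{n-1}+5(P_{n-1}-P_{n+1})\bigr],$$

$$B_n=54P_n+54(P_n-P_{n+1})+54(P_n-P_{n-1})+5(V_{n+1}-V_{n-1}).$$

We treat the two summands of $Q_n=s+\nu_n$ separately.

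Suppose $s>0$. Then $u^*=a$, so $P_j,V_j\ge0$. If $P_j\ne0$, then $z_j>a$ and hence $s\le\zeta_j$. If $V_j\ne0$ and $j\ge2$, then $z_j>a$ or $z_{j-1}>a$, and hence $s\le\max\{\zeta_j,\zeta_{j-1}\}$. Thus $sP_j$ is an end term for $j\in\mathcal B$, and $sV_j$ is an end term for $j\in\{k+1,k+2,N,N+1\}$. By telescoping,

$$\sum_{n=k+2}^NsB_n=54s\sum_{n=k}^NP_n+\text{end terms}.$$

This identity is trivial for $s=0$.

The projection property gives $\nu_n(P_n-v)\ge0$ for all $v\in[a-u^*,b-u^*]$. Together with (4.3), this shows $\nu_nB_n\ge0$. Hence $Y_n-sB_n\ge0$ if $W_n=0$. If $W_n\ne0$, then (4.4) yields

$$Y_n-sB_n=W_n\bigl[48P_n+59(P_n-P_{n+1})-\ell_{n-1}\bigr]\ge W_n(48P_n-\ell_{n-1}).$$

We now sum the inequalities of Lemmas 4.2 and 4.3. The numbers $\Psi_n$ and $\Phi_n$ telescope to end terms, and we obtain

$$\sum_{n=k+2}^Nq_n(\zeta,e)\ge54s\sum_{n=k}^NP_n+\sum_{\substack{k+2\le n\le N\\ W_n\ne0}}D_n+\text{end terms},\tag{4.6}$$

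where

$$D_n=\tfrac1{44}(\ell_{n-1}-22P_n)^2+W_n(48P_n-\ell_{n-1})+R_n.$$

If $W_n>0$ or $s=0$, then $R_n=11W_n^2$. Since $W_nP_n\ge0$,

$$D_n\ge\tfrac1{44}(\ell_{n-1}-22P_n-22W_n)^2\ge0.$$

Let $W_n<0$ and $s>0$. Then $P_n=0$, so $D_n\ge0$ if $\ell_{n-1}\ge0$. The remaining case $\ell_{n-1}<0$ can occur only if $n-1$ is $b$-active, and then $\ell_{n-1}\ge-25w$. Using $|W_n|\le(|W_n|-2s)_++2s$, we find

$$D_n\ge\tfrac1{44}\bigl(\ell_{n-1}+22(|W_n|-2s)_+\bigr)^2+2s\ell_{n-1}\ge-50sw.$$

As $n-1$ is $b$-active and $n$ is inactive, the table gives $P_{n-2}\ge\omega w$ and $P_{n-1}\ge(1-\omega)w$. Therefore

$$D_n+54s(P_{n-2}+P_{n-1})\ge0.$$

Two indices of this last kind differ by at least three, because $n+1$ is $a$-active. Hence no term $54sP_j\ge0$ is used twice, and the two sums on the right of (4.6) have a nonnegative total. □

We can now prove the main result.

**Theorem 4.5.** *Let $H$ be self-adjoint and satisfy (2.2). Suppose that $2\sigma>L$ and that one of the following conditions holds:*

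*(a) $L<(3+2\sqrt2)\,m$;*

*(b) $L<\frac{7+3\sqrt5}{2}\,m$ and $\sigma<\frac{9+3\sqrt5}{4}\,m$.*

*Then there are $K\ge1$ and $\rho\in(0,1)$, depending only on $L/m$ and $\sigma/m$, such that for all $f,a,b$ and all initial values the iterates of Algorithm AS satisfy*

$$\|u^{n+j}-u^*\|\le K\rho^j\|u^n-u^*\|\qquad(n\ge1,\ j\ge0).$$

*Proof.* We first show that

$$\sum_{n=k+2}^N\|e^n\|^2\le K_2\sum_{j\in\mathcal B}\|e^j\|^2\qquad(k\ge1,\ N\ge k+2),\tag{4.7}$$

with $K_2$ depending only on $L/m$ and $\sigma/m$.

Suppose (b) holds. Since $\frac{1+t}{1-t}=\frac{7+3\sqrt5}2$ and $\frac1{1-t}=\frac{9+3\sqrt5}4$, the hypotheses allow us to choose $\mu$ with

$$\max\Bigl\{\frac L{1+t},\,\sigma\Bigr\}<\mu<\min\Bigl\{\frac m{1-t},\,\frac{2\sigma}{1+t}\Bigr\}.$$

We take the midpoint of this interval. Then (4.2) holds, and

$$\|E\|\le\tau:=\max\{1-m/\mu,\ L/\mu-1\}<t.$$

Since $E$ is self-adjoint, $(\zeta^{n-1},e^n)=(\zeta^n,e^{n-1})$. Consequently,

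$$\begin{aligned}\int_Xq_n(\zeta,e)={}&27\bigl(\|\zeta^n\|^2+\|\zeta^n-\zeta^{n-1}\|^2\bigr)-15\bigl(\|e^n\|^2+\|e^n-e^{n-1}\|^2\bigr)\\&+27\bigl(\|\zeta^n\|^2-\|\zeta^{n-1}\|^2\bigr)-15\bigl(\|e^n\|^2-\|e^{n-1}\|^2\bigr).\end{aligned}$$

By (4.1), the first line on the right is at most $-(15-27\tau^2)\|e^n\|^2$, and $15-27\tau^2>0$. The second line telescopes. Integrating Lemma 4.4 over $X$ gives (4.7).

Suppose now that (a) holds and (b) does not. Then

$$\sigma\ge\tfrac{9+3\sqrt5}4m>(2+\sqrt2)m>\tfrac{m+L}2.$$

Choose $\mu=(m+L)/2$. Then $\omega\ge1$ and $\|E\|\le\frac{L-m}{L+m}<1/\sqrt2$. Integrating Lemma 4.1 and using (4.1) gives (4.7) again.

By Lemma 3.1 the sequence $\|e^n\|$ is bounded. Hence (4.7) implies $\sum_n\|e^n\|^2<\infty$, and in particular $e^n\to0$. We let $N\to\infty$ in (4.7) and use $\|e^{n+1}\|\le\kappa\|e^n\|$. This yields

$$T_k:=\sum_{n\ge k}\|e^n\|^2\le K^2\|e^k\|^2,\qquad K^2=(1+K_2)(1+\kappa^2+\kappa^4).$$

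Therefore $T_{k+1}=T_k-\|e^k\|^2\le(1-K^{-2})T_k$. The assertion follows with $\rho^2=1-K^{-2}$. □

**Corollary 4.6.** *For problem (1.1), assume (1.2) and one of (1.3a), (1.3b). Then, from every starting point, the controls and multipliers of Algorithm AS converge R-linearly in $L^2(\Gamma_1)$ to $u^*$ and $\lambda^*$. The states and adjoint states converge R-linearly in $H^1(\Omega)$. In particular, this holds in each of the following situations:*

*(i) $\sigma=\alpha+C^2/2$ and $C^2<\frac{5+3\sqrt5}2\alpha$;*

*(ii) $\sigma\le\frac{7+3\sqrt5}4\alpha$ and $C^2<2\sigma-\alpha$.*

*Proof.* Apply Theorem 4.5 with $m=\alpha$ and $L=\alpha+C^2$. For $n\ge1$, the multiplier, the state and the adjoint state are continuous affine functions of $u^n$ with values in the stated spaces. Each of (i) and (ii) implies (1.2) and (1.3b). □

## 5. The finite-dimensional algorithm

The discrete problem considered in [5] is

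$$\begin{aligned}&\text{minimize}&&\tfrac12\|M_\Omega^{1/2}(Y-Z_d)\|^2+\tfrac\alpha2\|M_\Gamma^{1/2}(U-U_d)\|^2\\&\text{subject to}&&S_\Omega Y=G-S_\Gamma U,\qquad a\le U\le b,\qquad U\in\mathbb R^l.\end{aligned}\tag{5.1}$$

The norms are Euclidean, $M_\Omega$ and $M_\Gamma$ are symmetric positive definite, $S_\Omega$ is symmetric and nonsingular, and $a<b$ componentwise. This is (2.1) with the counting measure on $X=\{1,\dots,l\}$ and

$$H=\alpha M_\Gamma+S_\Gamma^TS_\Omega^{-1}M_\Omega S_\Omega^{-1}S_\Gamma.$$

The discrete algorithm of [5] is Algorithm AS for this matrix.

The squared defects are subset sums of a fixed list of numbers, and by Theorem 4.5 they decay geometrically. Counting arguments for such sequences are familiar from Newton's method in fractional combinatorial optimization [14]. Here they give the following bound.

**Theorem 5.1.** *Let the eigenvalues of $H$ lie in $[m,L]$, and let $m,L,\sigma$ satisfy the hypotheses of Theorem 4.5. There is an integer $N_0$, depending only on $L/m$ and $\sigma/m$, such that Algorithm AS stops at the exact solution of (5.1) after at most $2N_0l+3$ iterations, from every starting point.*

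*Proof.* Give the pairs $(i,a\text{-active})$, $(i,b\text{-active})$ and $(i,\text{inactive})$ the weights $(a_i-u_i^*)^2$, $(b_i-u_i^*)^2$ and $(\lambda_i^*/\sigma)^2$, respectively. By (2.3), one of the three weights vanishes for each $i$. So at most $2l$ pairs have positive weight. The total weight of the pairs occurring at level $n$ is $\|d^n\|^2$.

Lemma 3.1 and Theorem 4.5 give

$$\sum_{j\ge N_0}\|d^{n+j}\|^2\le\frac{5K^2\kappa^2\rho^{2N_0}}{1-\rho^2}\,\|d^n\|^2.$$

Choose $N_0\ge1$ so that the factor on the right is less than one. If $d^n\ne0$, then some pair of positive weight occurs at level $n$ and at no level from $n+N_0$ on.

The pairs obtained in this way at the levels $1,1+N_0,1+2N_0,\dots$ are distinct. Hence $d^n=0$ for some $n\le2N_0l+1$. By Lemma 3.1, $e^n=e^{n+1}=0$. The sets of levels $n+1$ and $n+2$ therefore coincide. □

**Remark 5.2.** Strict complementarity is not needed. If $M_\Gamma=hI$, put $C_h=h^{-1/2}\|M_\Omega^{1/2}S_\Omega^{-1}S_\Gamma\|$. One may then take $m=h\alpha$ and $L=h(\alpha+C_h^2)$. The hypotheses become (1.2) and (1.3), with $C_h$ in place of $C$ and $\sigma/h$ in place of $\sigma$.

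## 6. Examples of cycling

The first example transfers the familiar two-cycle of Newton's method for a scalar saturation to an eigenfunction of $H$.

**Proposition 6.1.** *Fix $\Omega$, $\Gamma_1$, $c$ and $\alpha$ in (1.1), and let $2\sigma<\alpha+C^2$. Then there are data $g,z_d,u_d,a,b$ and initial values for which Algorithm AS has a cycle of length two.*

*Proof.* The operator $S$ is compact, so there is $\varphi\ne0$ with $H\varphi=L\varphi$, where $L=\alpha+C^2$. Take $g=z_d=0$ and $u_d=0$, so that $f=0$. Put $b=-a=|\varphi|$ where $\varphi\ne0$, and $b=-a=1$ elsewhere.

Let $u^n=(-1)^n\varphi$ and $\lambda^n=-Lu^n$. Then $Hu^n+\lambda^n=0$ and

$$u^n+\lambda^n/\sigma=(L/\sigma-1)\,u^{n+1},\qquad L/\sigma-1>1.$$

Each point with $\varphi\ne0$ thus becomes active at the bound $u^{n+1}$, and all other points are inactive. Hence $(u^{n+1},\lambda^{n+1})$ is the next iterate. □

Together with Corollary 4.6(ii), this shows that $C^2=2\sigma-\alpha$ is the exact threshold for convergence for all data and initial values, as long as $\sigma\le\frac{7+3\sqrt5}4\alpha\approx3.43\alpha$. The second example shows that, for discrete problems, this formula fails when $\sigma>4\alpha$.

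**Proposition 6.2.** *Let $\alpha,\sigma,C>0$ with $C^2>7\alpha$. There is a problem (5.1) with $l=6$, $M_\Omega=M_\Gamma=S_\Omega=I$ and $\|S_\Gamma\|=C$ on which Algorithm AS cycles for suitable initial values.*

*Proof.* By scaling we may assume $\alpha=1$. If $2\sigma<1+C^2$, the construction of Proposition 6.1 applies. So let $\sigma>4$.

Put $\eta=\sqrt{3/8}$ and let $\beta\in(\eta/2,\eta)$. The bounds are $[0,1]$ for the first four components and $[-\beta,\beta]$ for the last two. Define the orthogonal map

$$R(x_1,\dots,x_6)=(x_4,x_1,x_2,x_3,-x_6,x_5),$$

which satisfies $R^4=I$, and let

$$u^n=R^n(-1,0,0,0,-\beta,-\eta),\qquad\lambda^n=R^n(0,0,-2,-3,4\eta,0).$$

For $n=0,1,2,3$, the pairs $(u_i^n,\lambda_i^n)$ are

$$\begin{aligned}i=1:&\quad(-1,0),\ (0,-3),\ (0,-2),\ (0,0),\\ i=5:&\quad(-\beta,4\eta),\ (\eta,0),\ (\beta,-4\eta),\ (-\eta,0).\end{aligned}$$

Component 1 is inactive once and then $a$-active three times. Component 5 is successively $a$-active, inactive, $b$-active and inactive. Both patterns obey Step 1 of the algorithm, the second because $4\eta/\sigma<2\beta$ and $\eta>\beta$. The other components are time shifts of these two.

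It remains to find $H$ and $f$ with $Hu^n+\lambda^n=f$ for all $n$. Let

$$v_0=(1,1,1,1,0,0),\qquad v_1=(-\tfrac12,0,\tfrac12,0,-\beta,-\eta),$$

$$v_2=(-\tfrac12,-\tfrac32,\tfrac12,\tfrac32,\beta-4\eta,\eta),\qquad v_3=\tfrac14(-1,1,-1,1,0,0).$$

Then

$$u^0=-\tfrac14v_0+v_1+v_3,\qquad-\lambda^0=\tfrac54v_0+v_1+v_2+v_3.$$

We have $Rv_0=v_0$ and $R^2v_2=-v_2$. The vectors $v_0,v_2,Rv_2,v_3$ are mutually orthogonal. Moreover, $v_0^Tv_1=0$ and $(Rv_2)^Tv_1=4\eta^2-\frac32=0$. As $\beta\uparrow\eta$,

$$v_2^Tv_1\to\tfrac12+2\eta^2=\tfrac54,\qquad\|v_2\|^2\to5+10\eta^2=\tfrac{35}4.$$

The quotient of these limits is $7$. We can therefore fix $\beta$ with $0<\|v_2\|^2/(v_2^Tv_1)<C^2$.

The matrix

$$T=\frac{v_2v_2^T+(Rv_2)(Rv_2)^T}{v_2^Tv_1}+\frac{C^2}4v_0v_0^T$$

is then positive semidefinite with norm $C^2$. It commutes with $R$ and satisfies $Tv_1=v_2$ and $Tv_3=0$. For $H=I+T$ it follows that

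$$Hu^0+\lambda^0=-\tfrac{6+C^2}4v_0=:f.$$

Applying $R^n$ gives $Hu^n+\lambda^n=f$. Finally, take $S_\Gamma=T^{1/2}$, $U_d=f$ and $Z_d=G=0$. □

**Remark 6.3.** The argument based on Lemma 4.1 does not use self-adjointness. It gives $\sum_n\|e^n\|^2<\infty$ for the system (2.3) whenever $H$ is a bounded linear operator with $\|\mathrm{id}-H/\mu\|<1/\sqrt2$ for some $\mu\in(0,\sigma]$.

In this larger class the constant $1/\sqrt2$ is optimal. Identify $\mathbb R^2$ with $\mathbb C$, and take the box $[-1,1]^2$, $f=0$ and $\sigma\ge\mu=1$. Let $H$ be multiplication by $1/(1+i\eta)$ with $\eta>1$. Then $u^n=-i^n(1+i\eta)$, $\lambda^n=i^n$ is a cycle, and $\|\mathrm{id}-H\|=\eta/\sqrt{1+\eta^2}$ tends to $1/\sqrt2$ as $\eta\downarrow1$. The step from $1/\sqrt2$ to $\sqrt5/3$ in the proof of Theorem 4.5 thus depends on the symmetry of the Hessian.

## 7. Conclusion

With two bounds, the parameter $\sigma$ affects whether the undamped algorithm converges globally. For the customary value $\sigma=\alpha$, the threshold is $C^2=\alpha$. The value $\sigma=\alpha+C^2/2$ costs the same per iteration and gives strong R-linear convergence for $C^2<\frac{5+3\sqrt5}2\alpha$. On the discrete problem class, no choice of $\sigma$ based only on $\alpha$ and $C$ works for $C^2>7\alpha$.

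Three questions remain open: the optimal constant between $\frac{5+3\sqrt5}2$ and $7$, the exact threshold for large $\sigma$, and the borderline case $2\sigma=\alpha+C^2$.
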